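# The memory cost of tolerance in distribution testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many states a finite-state machine needs to decide, from an unlimited stream of samples, whether a distribution on $n$ symbols is within total variation distance $\theta$ of uniform or farther than $\theta+\varepsilon$. The answer is $\Theta(n/(\varepsilon\log\log n))$ whenever $\varepsilon\log^2 n\le\theta\le 1/10$, and it is $n/\varepsilon$ up to logarithmic factors whenever $\varepsilon\le\theta\le1/10$. Earlier arguments give only $\Omega(n+1/\varepsilon)$. For testing without tolerance, we characterize the number of states for each reference distribution and each error probability. Small machines can exploit arbitrarily rare events, so perturbation bounds based on condition numbers do not constrain them. Our lower bounds instead use *relative* perturbation bounds for Markov chains, in which no timescale appears.

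## 1 Introduction

Checking that data follow a prescribed distribution is a basic task in statistics and machine learning. A device that monitors a data stream may have far more samples than it needs, but very little memory in which to process them. Its model of the data is also never exactly right. A useful test must therefore be *tolerant*: it should accept small discrepancies and reject larger ones.

Tolerance is known to be expensive in samples. This article asks: *what does tolerance cost in memory when samples are free?* The question is difficult because a machine with unlimited time can wait for extremely unlikely patterns, and can do arithmetic with their probabilities without storing any numbers.

Our starting point is the analysis of temporal difference learning by Cheng and Weare [1]. They show that rare event statistics of a Markov chain are stable, in relative terms, under small relative errors in the transition probabilities, however long the timescale of the event. We use this stability as an obstruction. A machine is a Markov chain, and it cannot detect a change in its input to which its statistics are insensitive.

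### 1.1 Finite-state testers

We use the model of Hellman and Cover [2] and of Berg, Ordentlich and Shayevitz [3]. A *machine* with $S$ states has an initial state, a set $F$ of accepting states, and an $S\times S$ stochastic matrix $M_x$ for each symbol $x\in[n]$. On reading $x$ in state $k$, it moves to state $\ell$ with probability $M_x(k,\ell)$. If the symbols are independent with law $p$, its state $X_t$ is a Markov chain with transition matrix $P_p=\sum_xp_xM_x$. The acceptance probability is
$$f(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf P[X_t\in F].$$

Fix a reference distribution $q$ of full support, and let $d(p,q)=\sum_x(q_x-p_x)_+$ be the total variation distance. The *memory complexity* $S^*(q,\theta,\varepsilon,\delta)$ is the least number of states of a machine with
$$f(p)\ge1-\delta\ \text{ if } d(p,q)\le\theta,\qquad f(p)\le\delta\ \text{ if } d(p,q)>\theta+\varepsilon .$$
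We call the case $\theta=0$ *exact* testing, and write $u$ for the uniform distribution.

### 1.2 Our contributions

Consider first a lower bound based on classical perturbation theory. It would control the change in $f$ by the change in $P_p$ times a condition number. That number reflects the timescale of the chain, which is not bounded in terms of $S$, so nothing follows.

Relative bounds avoid this problem. The simplest one comes from the Markov chain tree theorem, as in [4, 5]. Call a machine *irreducible* if $P_p$ is irreducible for all positive $p$. The next lemma is proved in Appendix A.

**Lemma 1.** *For every machine with $S$ states there are homogeneous polynomials $A,B$ of a common degree at most $S$, with nonnegative coefficients and $D=A+B\ne0$, such that*
$$f(r/\|r\|_1)=A(r)/D(r)\quad\text{for all } r\in(0,\infty)^n.$$
*In particular,*
$$|\log D(r)-\log D(r')|\le S\max_x|\log r_x-\log r'_x|.\tag{1}$$
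*On positive distributions, $f$ is a locally uniform limit of acceptance probabilities of irreducible machines with at most $S$ states.*

Applied to two nearby distributions, the lemma gives only $S\gtrsim1/\varepsilon$. To go further we show that the symbols must *share* the available sensitivity. Theorem 1 does this at each input distribution, using the escape probabilities of [1]. For tolerant testing we also need a version that holds over a whole prior, which we derive from (1).

Our main result, Theorem 2, is that
$$S^*(u,\theta,\varepsilon,1/3)\asymp\frac{n}{\varepsilon\log\log n}\qquad\text{when }\varepsilon\log^2n\le\theta\le\tfrac1{10}.$$
Theorem 3 gives the baseline against which this cost should be measured. It characterizes the memory complexity of exact testing for each $q$ and $\delta$, through the effective support size and the $2/3$-quasinorm of $q$. Together they show that, for small $\varepsilon$, tolerance multiplies the number of states needed to test uniformity by $\Theta(\sqrt n/\log\log n)$.

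### 1.3 Related work

Hellman and Cover [2] solved the finite-memory problem for two simple hypotheses. Leighton and Rivest [4] used the tree theorem to study estimation of the bias of a coin. The closest work is [3], which proves, for constant $\delta$,
$$n+1/\varepsilon\lesssim S^*(u,0,\varepsilon,\delta)\lesssim(n\log n)/\varepsilon .$$
Their upper bound uses a deterministic machine, whereas ours are randomized. See [6] for a survey and [7] for a recent adversarial variant of the model. We know of no earlier lower bound for tolerant testing in this model beyond the $\Omega(n+1/\varepsilon)$ given by the arguments of [2, 3]. A separate literature studies tradeoffs between samples and bits of memory [8, 9].

With unlimited memory, estimating the distance to uniformity takes about $n/(\varepsilon^2\log n)$ samples when $\varepsilon$ is not too small [10, 11]. The dependence on the tolerance is studied in [12]. The $2/3$-quasinorm, and the truncation that we use with it, come from the instance-optimal sample bounds of Valiant and Valiant [13].

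Several of our tools are borrowed. Inequality (10) below is the stationary counterpart of Lemma 2 of [1], and is closely related to the sensitivity bounds of Thiede, Van Koten and Weare [14]. The sum in (2) is a form of Tetali's extension of Foster's theorem [15]. Priors with matching moments are standard for nonsmooth functionals [16]. Ours combine alternating binomial weights, as in Špalek [17], with a product of sinc functions, as in Ingham [18]. The iterated logarithm reflects the logarithmic rate of approximation with weight $e^{-|v|}$ [19]. We prove the version that we need.

### 1.4 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants in $O(\cdot)$ are universal, and $n_0$ is a sufficiently large universal constant. Logarithms are natural unless a base is shown. We set $z_\pm=\max\{\pm z,0\}$ and $p(I)=\sum_{x\in I}p_x$. Hitting times are $T_k=\min\{t>0:X_t=k\}$, and $\mathbf P_k$ refers to the chain started at $k$.

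## 2 An upper bound for relative sensitivity

Fix an irreducible machine and a positive distribution $p$. Following [1, 14], consider the escape probabilities
$$Q(k,\ell)=\mathbf P_k[T_\ell<T_k],\qquad k\ne\ell .$$
We define the *sensitivity* of the machine to the symbol $x$ at $p$ by
$$a_x=\sum_{k\ne\ell}\frac{p_xM_x(k,\ell)}{Q(k,\ell)}.$$
Let $\pi_s$ be the stationary distribution after $p_x$ is multiplied by $1+s$ and $p$ is renormalized.

**Theorem 1.** *For every symbol $x$, state $j$ and integer $m\ge1$,*
$$\left|\frac{1}{m!}\frac{d^m\pi_s(j)}{ds^m}\Big|_{s=0}\right|\le a_x^m\,\pi_0(j),\qquad\text{and}\qquad\sum_xa_x\le2(S-1).\tag{2}$$

We will apply the theorem through the log-odds of acceptance.

**Corollary 1.** *If $0<f<1$, then $\phi=\log(f/(1-f))$ satisfies $|d\phi/ds|\le2a_x$ and $|d^2\phi/ds^2|\le6a_x^2$ at $s=0$.*

These bounds contain no timescale. A transition matters only in proportion to its share of the escape probability between its endpoints, and those shares total at most $2S$. The sensitivity to a typical symbol is therefore $O(S/n)$, at every order of differentiation. The proofs are in Appendix C.

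## 3 Examples

We now describe three machines that show what can be done within these limits. All of them race two rare events against each other. Their properties are verified in Appendix B.

**Lemma 2.** *Let $I_1,\dots,I_m\subseteq[n]$. Let $A_i,B_i$ be univariate polynomials of degree at most $d_i$, with nonnegative coefficients and positive constant terms. Set*
$$\Phi(p)=\sum_{i=1}^m\log\frac{B_i(p(I_i))}{A_i(p(I_i))}.$$
*For every real $c$, some machine with at most $3+2\sum_i(d_i+1)$ states has $f(p)=1/(1+e^{\Phi(p)-c})$.*

A machine can thus compare a sum with a threshold without ever storing a partial sum.

**An exact tester.** Put $w_x=(1+p_x/q_x)/2$, and use the pairs $2w_x^{k_x}$ and $1+w_x^{2k_x}$. Then
$$\Phi(p)=\sum_x\log\cosh(k_x\log w_x).$$
This vanishes at $q$ and grows quadratically nearby. The best allocation of states turns out to have $k_x$ proportional to $q_x^{2/3}$.

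**A tolerant tester.** To compute $d(p,u)=\frac1n\sum_x(1-np_x)_+$, we must approximate a function with a corner. For an integer $k\ge1$ let
$$\mathcal E(z)=\sum_{i=0}^{20k}z^i/i!.$$
The polynomials $A(r)=\mathcal E(kr)$ and $B(r)=\mathcal E(kr)+e^k$ satisfy
$$0\le\log\frac{B(r)}{A(r)}-k(1-r)_+\le\log3\qquad(r\ge0).\tag{3}$$
Taking $r=np_x$ for each $x$ gives $0\le\Phi(p)-kn\,d(p,u)\le n\log3$. With $k=\lceil4/\varepsilon\rceil$, the values of $\Phi$ under the two hypotheses are separated by more than $2n$. Hence
$$S^*(u,\theta,\varepsilon,1/3)\lesssim n/\varepsilon.\tag{4}$$

**Effect of the alphabet size.** A separation of order $n$ is far more than a test needs. We can give up most of it in exchange for a sharper corner.

**Lemma 3.** *Let $n\ge n_0$, $0<\mu\le n^{-1/2}$, and let $k\ge2\log n$ be an integer. There are polynomials $A,B$ of degree at most $20k$, with nonnegative coefficients and positive constant terms, such that*
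$$\sup_{r\ge0}\left|\log\frac{B(r)}{A(r)}-2\mu k(1-r)_+\right|\lesssim\frac1{\sqrt n\log\log n}.$$

Given any $q$, use $\lceil nq_x\rceil$ copies of this pair for the symbol $x$, with $r=p_x/q_x$ and $\mu=\sqrt n\,q_x/\lceil nq_x\rceil$. There are at most $2n$ pairs in all, so
$$\Phi(p)=2k\sqrt n\,d(p,q)+O(\sqrt n/\log\log n).$$
Take $k=\lceil C/(\varepsilon\log\log n)\rceil$ with $C$ a large constant. This is at least $2\log n$ when $\varepsilon\le1/\log^2n$. Under either hypothesis, $\Phi$ lies on the correct side of $c=2k\sqrt n(\theta+\varepsilon/2)$ by at least $\sqrt n/\log\log n$. Therefore, for $n\ge n_0$,
$$S^*(q,\theta,\varepsilon,1/3)\lesssim\frac n{\varepsilon\log\log n}\qquad\text{when }\varepsilon\le1/\log^2n.\tag{5}$$

## 4 Memory complexity with and without tolerance

Our main theorem says that the saving in (5) is the largest possible.

**Theorem 2.** *Let $n\ge n_0$ and $0<\varepsilon\le\theta\le1/10$. If $\varepsilon\log^2n\le\theta$, then*
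$$S^*(u,\theta,\varepsilon,1/3)\asymp\max_qS^*(q,\theta,\varepsilon,1/3)\asymp\frac n{\varepsilon\log\log n}.$$
*Without that additional condition,*
$$n+\frac n{\varepsilon\log^2n}\lesssim S^*(u,\theta,\varepsilon,1/3)\lesssim\frac n\varepsilon .$$

For exact testing, order the symbols so that $q_1\ge\dots\ge q_n$, and define
$$\gamma=1-q_1,\qquad N_\tau=\min\Big\{N:\sum_{x>N}q_x\le\tau\Big\},\qquad V_\tau=\Big(\sum_{x=2}^{N_\tau}q_x^{2/3}\Big)^{3/2}.$$

**Theorem 3.** *Let $0<\varepsilon\le\gamma/12$, $0<\delta\le1/3$ and $\Lambda=\log(1/\delta)$. Then*
$$N_{4\varepsilon}+\frac{V_{4\varepsilon}\sqrt\Lambda+\gamma\Lambda}{\varepsilon}\ \lesssim\ S^*(q,0,\varepsilon,\delta)\ \lesssim\ N_{\varepsilon/2}+\frac{V_{\varepsilon/2}\sqrt\Lambda+\gamma\Lambda}{\varepsilon}.$$

As in [13], the two sides differ only by a constant factor in the truncation level. For $q=u$, both have order $n+(\sqrt{n\Lambda}+\Lambda)/\varepsilon$. The lower bound is derived from Corollary 1 in Appendix C.

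Theorem 2 needs more than a bound at each input distribution. A hard prior must perturb many symbols at once, and the symbols to which the machine is sensitive may change as it does so. Tolerance provides a remedy, because we may raise some probabilities without leaving the null hypothesis. We raise those that increase $D$ the most. By (1), the total increase is limited, so after enough steps no remaining symbol can increase $D$ by much. We then perturb the remaining symbols with the following priors, constructed in Appendix C.

**Lemma 4.** *Let $n\ge n_0$, $L=\lceil2\log_2n\rceil$ and $b=10^{-6}$. There are a number $\kappa\asymp1/\log\log n$ with $\kappa\le1/2$, and probability measures $\nu_0,\nu_1$ on $[-L,L]$, with the following properties. Write*
$$\lambda_i(\alpha)=\int e^{\alpha t}\,\nu_i(dt),\qquad\nu_i^\alpha(dt)=e^{\alpha t}\nu_i(dt)/\lambda_i(\alpha).$$
*For all $0\le\alpha\le\kappa$:*

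1. *$|\lambda_1(\alpha)/\lambda_0(\alpha)-1|\le n^{-2}$;*
2. *$\int|t|\,\nu_0^\alpha(dt)\le50b^2$;*
3. *$\nu_1^\alpha$ gives probability at least $2/5$ to each of $b$ and $-b$.*

*Proof of Theorem 2.* The upper bounds are (4) and (5). A tolerant tester is also an exact tester at distance $\theta+\varepsilon\le1/5$, so (11) in Appendix C gives $S\ge n/5$. This proves the lower bound when $\varepsilon>1/\log^2n$. Assume from now on that $\varepsilon\le1/\log^2n$, and set
$$h=\frac{40\varepsilon}b,\qquad K=\frac\kappa h,\qquad\eta=\frac{4L}K,\qquad\theta'=\theta-\frac\varepsilon2,\qquad m_*=\Big\lfloor n\min\Big\{\frac15,\frac\theta{4\eta}\Big\}\Big\rfloor.$$
Then $\eta\asymp\varepsilon\log n\log\log n$. For $n\ge n_0$ we have $2hL\le\eta\le1$ and $m_*\ge1$. Moreover,
$$Km_*\asymp\frac n{\varepsilon\log\log n}\min\Big\{1,\frac\theta{\varepsilon\log n\log\log n}\Big\}.$$
Both lower bounds therefore follow if $S>Km_*/24$. Suppose instead that a tester has $S\le Km_*/24$, and take $A,B,D$ from Lemma 1.

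*Step 1: a family of inputs.* Partition $[n]$ into $I_-,I_+,I_0$, with $|I_-|=|I_+|=n_1=\lceil n/4\rceil$. Given $H\subseteq I_0$, an integer $0\le m\le m_*$, and $t\in[-L,L]^{I_0\setminus H}$, define
$$r_x=\begin{cases}1-n\theta'/n_1,&x\in I_-,\\ 1+\big(n\theta'-m(e^\eta-1)\big)/n_1,&x\in I_+,\\ e^\eta,&x\in H,\\ e^{ht_x},&x\in I_0\setminus H.\end{cases}$$
All entries are positive. Those in $I_+$ are at least one, since $m(e^\eta-1)\le2m_*\eta\le n\theta/2\le n\theta'$.

Suppose $|H|=m$. Put $J=I_0\setminus H$, so that $|J|\ge n/4$, and let $e_\pm=\frac1n\sum_{x\in J}(e^{ht_x}-1)_\pm$. Then $\frac1n\sum_x(r_x-1)_\pm=\theta'+e_\pm$. The distribution $p=r/\|r\|_1$ satisfies
$$\theta'+\min\{e_+,e_-\}\le d(p,u)\le\theta'+\max\{e_+,e_-\}.\tag{6}$$
Indeed, $d(p,u)$ equals both $\sum_x(p_x-1/n)_+$ and $\sum_x(p_x-1/n)_-$. If $\|r\|_1\ge n$, then $p\le r/n$, so the first sum is at most $\theta'+e_+$ and the second is at least $\theta'+e_-$. If $\|r\|_1\le n$, both inequalities reverse.

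*Step 2: choosing the raised symbols.* Define
$$W(H,m)=\sum_{i=0}^1\int D(r)\,\nu_i^{\otimes(I_0\setminus H)}(dt),\qquad\Psi(m)=\max_{|H|=m}\log W(H,m).$$
Every vector $\log r$ above is within $2\eta$, in each coordinate, of the one with $H=\emptyset$, $m=0$ and $t=0$. By (1), $\Psi(m_*)-\Psi(0)\le4S\eta$. Hence some $m<m_*$ has
$$\Psi(m+1)-\Psi(m)\le4S\eta/m_*.$$
Fix this $m$ and a set $H$ attaining $\Psi(m)$.

Replacing $m$ by $m+1$ in the definition of $r$ changes each $\log r_x$ by at most $8\eta/n\le2\eta/m_*$. Using (1) again, every $x\in J$ satisfies
$$\log\frac{W(H\cup\{x\},m)}{W(H,m)}\le\frac{6S\eta}{m_*}\le\frac{K\eta}4=L.\tag{7}$$

*Step 3: the remaining symbols have small exponents.* Expand $A=\sum_jC_{0,j}r^j$ and $B=\sum_jC_{1,j}r^j$, where $j=(j_x)$ ranges over exponent vectors. Draw $(i,\sigma,j,t)$, with $i,\sigma\in\{0,1\}$, from the probability measure
$$\frac{C_{\sigma,j}\,r(t)^j\,\nu_i^{\otimes J}(dt)}{W(H,m)}.$$
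Given $(i,t)$, the probability that $\sigma=0$ is $A(r)/D(r)=f(p)$. Thus $\sigma$ has the law of the machine's decision, with $0$ meaning acceptance. Given $(i,\sigma,j)$, the coordinates $t_x$ are independent with laws $\nu_i^{hj_x}$.

For $x\in J$, the ratio in (7) equals $\mathbf E\,e^{j_x(\eta-ht_x)}$, which is at least $\mathbf E\,e^{j_x\eta/2}$. Markov's inequality gives
$$\mathbf P[j_x>K]\le e^{L-K\eta/2}=e^{-L}\le n^{-2}.$$
Call $j$ *light* if $j_x\le K$ for all $x\in J$. This has probability at least $1-1/n$. For light $j$, Lemma 4 applies to every $\alpha=hj_x$ with $x\in J$.

*Step 4: the contradiction.* For light $j$, the probabilities of $(1,\sigma,j)$ and $(0,\sigma,j)$ have ratio
$$\prod_{x\in J}\frac{\lambda_1(hj_x)}{\lambda_0(hj_x)}=1+O(1/n).$$
It follows that
$$\mathbf P[\sigma=i]\le\tfrac12+O(1/n).\tag{8}$$

Now condition on $(i,\sigma,j)$ with $j$ light. If $i=0$, then $|e^{ht}-1|\le2h|t|$ gives
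$$\mathbf E(e_++e_-)\le100hb^2=0.004\,\varepsilon.$$
By (6) and Markov's inequality, $d(p,u)\le\theta$ with probability at least $0.99$.

If $i=1$, Hoeffding's inequality shows that, with probability at least $0.99$, each of the values $\pm b$ occurs at least $|J|/3\ge n/12$ times. Since $|e^{\pm hb}-1|\ge hb/2$, both $e_+$ and $e_-$ are then at least $hb/24=5\varepsilon/3$. By (6), $d(p,u)>\theta+\varepsilon$.

So $p$ satisfies hypothesis $i$ with probability at least $0.99-1/n$. This event is determined by $(i,t)$, and on it the machine is correct with conditional probability at least $2/3$. Hence $\mathbf P[\sigma=i]\ge\frac23(0.99-1/n)$, which contradicts (8). ∎

## 5 Conclusions and future work

Relative perturbation bounds limit what a finite-state machine can learn, even when it may wait for arbitrarily rare events. They yield the order of the memory complexity of tolerant testing, including an iterated logarithm, and an instance-by-instance characterization of exact testing.

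Some parameter ranges remain open. Our bounds leave a logarithmic gap when $\varepsilon\le\theta<\varepsilon\log^2n$, and they do not describe the transition to exact testing when $0<\theta\ll\varepsilon$.

Our machines are randomized and can take exponentially long to decide. The lower bounds also hold for deterministic machines and for machines that use polynomially many samples. We have not shown that either kind can attain them.

## A Proof of Lemma 1

Delete the states that no input can reach, leaving $S'\le S$ states. For $0<\rho<1$, modify the machine so that each step returns to the initial state with probability $\rho$. The modified machine is irreducible. Its acceptance probability is the Abel mean
$$f_\rho(p)=\rho\sum_{t\ge0}(1-\rho)^t\,\mathbf P[X_t\in F],$$
which tends to $f(p)$ as $\rho\to0$.

The Markov chain tree theorem [4] states that the stationary probability of a state in an irreducible chain is proportional to a sum over the spanning trees directed toward that state. Each tree contributes the product of its $S'-1$ transition probabilities. Here every transition probability is a linear form in $p$ with nonnegative coefficients. Thus $f_\rho=A_\rho/(A_\rho+B_\rho)$, where $A_\rho,B_\rho$ are homogeneous of degree $S'-1$ with nonnegative coefficients.

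Scale the coefficients of each pair to sum to one, and pass to a sequence $\rho\to0$ along which they converge. The limits $A,B$ have $A+B>0$ on the positive orthant, so $f_\rho\to A/(A+B)$ locally uniformly there. Finally, (1) holds for each monomial, and hence for any nonzero nonnegative combination of them. ∎

## B Properties of the machines in Section 3

*Proof of Lemma 2.* Scale each polynomial so that its coefficients sum to one. This only shifts $c$. From the initial state, enter branch $A$ with probability $e^c/(1+e^c)$, and branch $B$ otherwise.

Each branch has $m$ stages. On entering stage $i$, draw $j$ from the coefficients of that branch's $i$th polynomial and move to state $(i,j)$. From $(i,j)$ with $j\ge1$, move to $(i,j-1)$ if the sample lies in $I_i$, and return to the initial state otherwise. From $(i,0)$, enter the next stage. Completing branch $A$ leads to an absorbing accepting state, and completing branch $B$ leads to an absorbing rejecting state.

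One attempt accepts or rejects with positive probabilities proportional to $e^c\prod_iA_i(p(I_i))$ and $\prod_iB_i(p(I_i))$. Attempts are independent, which gives the formula. ∎

*Proof of (3).* For $0\le z\le10k$, Markov's inequality applied to $2^{\mathrm{Poisson}(z)}$ gives
$$0\le1-e^{-z}\mathcal E(z)\le e^z2^{-20k}\le e^{-3k}.\tag{9}$$
For $r\le1$, the ratio $B/A$ therefore lies between $e^{k(1-r)}$ and $1+2e^{k(1-r)}$. For $r\ge1$ it lies between $1$ and $3$, because $\mathcal E$ is increasing. ∎

*Proof of Lemma 3.* We first construct an exponential sum $R(v)=\sum_{j=1}^\ell c_je^{\beta_jv}$ with
$$0<\beta_j\le\tfrac12,\qquad\sum_j|c_j|\le n^{1/10},\qquad\big|R(v)-|v|e^{-|v|}\big|\lesssim\frac{e^{|v|}}{\log\log n}\quad(v\in\mathbb R).$$
Let $\ell=\lceil\sqrt{\log n}\rceil$ and $\Omega=(\log\ell)/\pi\asymp\log\log n$. By Fourier inversion,
$$|v|e^{-|v|}=\int e^{\mathrm i\xi v}\frac{1-\xi^2}{\pi(1+\xi^2)^2}\,d\xi.$$
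The density has $L^1$ norm at most one. Restricting the integral to $|\xi|\le\Omega$ changes it by at most $1/\Omega$.

The function $G(\zeta)=\exp(\frac{4v}\pi\arctan\zeta)$ is analytic in the unit disc and bounded there by $e^{|v|}$. It equals $e^{\mathrm i\xi v}$ at $\zeta=\mathrm i\tanh(\pi\xi/4)$, and this point has $1-|\zeta|\ge\ell^{-1/2}$ when $|\xi|\le\Omega$. Interpolate $G$ by a polynomial at the nodes $\zeta_j=j/\ell^2$, $1\le j\le\ell$. Hermite's remainder formula, on circles with radius tending to one, bounds the error at such a point $\zeta$ by
$$e^{|v|}\sqrt\ell\left(\frac{1-\ell^{-1/2}+1/\ell}{1-1/\ell}\right)^\ell\lesssim e^{|v|}\sqrt\ell\,e^{-\sqrt\ell}.$$
The interpolant is a combination of the values $G(\zeta_j)=e^{\beta_jv}$, where $\beta_j=\frac4\pi\arctan\zeta_j\le1/2$. Its coefficients do not depend on $v$ and have modulus at most $(2\ell^2)^{\ell-1}$. Integrating over $|\xi|\le\Omega$ and taking real parts gives $R$, since $(2\ell^2)^\ell\le n^{1/10}$ for $n\ge n_0$.

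Write $R=R^+-R^-$ by separating the positive and negative coefficients, and put
$$\mathcal A(v)=(1+e^{-2v})(\cosh v+\mu R^-(v)),\qquad\mathcal B(v)=(1+e^{-2(1+\mu)v})(\cosh v+\mu R^+(v)).$$
The first factors contribute to $\log(\mathcal B/\mathcal A)$ the amount
$$2\mu v_--\int_0^\mu\frac{2|v|\,ds}{1+e^{2(1+s)|v|}}=2\mu v_--\mu\frac{|v|e^{-|v|}}{\cosh v}+O(\mu^2).$$
Since $0\le R^\pm(v)\le2n^{1/10}\cosh v$, the second factors contribute $\mu R(v)/\cosh v+O(\mu^2n^{1/5})$. Therefore, uniformly in $v$,
$$\log(\mathcal B(v)/\mathcal A(v))=2\mu v_-+O(\mu/\log\log n).$$

Both $e^{4v}\mathcal A(v)$ and $e^{4v}\mathcal B(v)$ consist of a leading term $\frac12e^{5v}$ and further terms $ce^{\beta v}$ with $0\le\beta\le9/2$. The coefficients are nonnegative and total at most $4$. Substitute $v=k(r-1)$, and replace every $e^{\beta kr}$, including the leading one, by $\mathcal E(\beta kr)$. This defines $A(r)$ and $B(r)$.

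For $r\le2$, (9) shows that the replacement changes the logarithm of the ratio by $O(e^{-3k})$. At $r=2$, the further terms total $O(e^{-k/2})$ times the leading term. This persists for $r\ge2$, because $\mathcal E(\beta kr)/\mathcal E(5kr)$ is nonincreasing in $r$. Indeed, that ratio is the mean of $(\beta/5)^i$ under the law proportional to $(5kr)^i/i!$ on $0\le i\le20k$, and this law increases stochastically with $r$. Thus $\log(B/A)=O(e^{-k/2})$ for $r\ge2$. Since $e^{-k/2}\le1/n$, the lemma follows. ∎

*Proof of the upper bound in Theorem 3.* Write $N=N_{\varepsilon/2}$ and $V=V_{\varepsilon/2}$. Take $I_1=\{2,\dots,n\}$ and $I_x=\{x\}$ for $2\le x\le N$. Put $w_x=(1+p(I_x)/q(I_x))/2$, and
$$k_1=\Big\lceil\frac{100\gamma\Lambda}\varepsilon\Big\rceil,\qquad k_x=\Big\lceil\frac{100\,(V^{1/3}q_x^{2/3}\sqrt\Lambda+q_x\Lambda)}\varepsilon\Big\rceil\quad(2\le x\le N).$$
Apply Lemma 2 to the pairs $2w_x^{k_x}$ and $1+w_x^{2k_x}$, with $c=\Lambda$. The number of states is as claimed, and $f(q)=1/(1+\delta)\ge1-\delta$. Also $f(p)\le\delta$ when $\Phi(p)\ge2\Lambda$. It remains to show that $\Phi(p)<2\Lambda$ implies $d(p,q)\le\varepsilon$.

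Let $z_x=k_x|\log w_x|$. Since $\log\cosh z\ge\frac13\min\{z,z^2\}$ for $z\ge0$, we have $\sum_x\min\{z_x,z_x^2\}\le6\Lambda$. For $2\le x\le N$,
$$(q_x-p_x)_+\le\frac{2q_x}{k_x}z_x,\qquad\frac{q_x}{k_x}\le\frac\varepsilon{100\Lambda},\qquad\sum_{x=2}^N\frac{q_x^2}{k_x^2}\le\frac{\varepsilon^2}{100^2\Lambda}.$$
Use Cauchy–Schwarz on the terms with $z_x\le1$, and the middle bound on the others. This gives
$$\sum_{x=2}^N(q_x-p_x)_+\le2(\sqrt6+6)\varepsilon/100\le\varepsilon/4.$$
Next, $z_1\le6\Lambda$ gives $|\log w_1|\le6\varepsilon/(100\gamma)\le1$, so $(q_1-p_1)_+=2\gamma(w_1-1)_+\le\varepsilon/4$. The symbols $x>N$ contribute at most $\varepsilon/2$. ∎

## C Proofs of main results

*Proof of Theorem 1.* Write $P=P_p$, $\pi=\pi_0$ and $Z=(I-P+\mathbf 1\pi)^{-1}$, so that $(I-P)Z=I-\mathbf 1\pi$. We first show that
$$\pi(k)\,|Z(\ell,j)-Z(k,j)|\le\frac{\pi(j)}{Q(k,\ell)}\qquad(k\ne\ell).\tag{10}$$
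Let $g(j)$ be the expected number of visits to $j$ at times $0\le t<T_\ell$, starting from $k$. Define $g'$ in the same way with $k$ and $\ell$ exchanged. As row vectors, $g(I-P)=e_k-e_\ell=-g'(I-P)$. Hence $g+g'=C\pi$ for some $C$. Evaluating at $k$ gives $C\pi(k)=g(k)=1/Q(k,\ell)$. Moreover,
$$Z(k,j)-Z(\ell,j)=g(j)-\|g\|_1\pi(j).$$
Both terms on the right lie in $[0,C\pi(j)]$, which proves (10).

Put $\Delta=p_x(M_x-I)$. The perturbed stationary equation is $\pi_s(I-P)=s\pi_s\Delta$. Multiplying by $Z$ gives $\pi_s=\pi+s\pi_s\Delta Z$. So, for small $s$,
$$\pi_s=\sum_{m\ge0}s^m\pi(\Delta Z)^m.$$
If a row vector $w$ has $|w|\le\pi$ entrywise, then (10) gives
$$|(w\Delta Z)(j)|\le\sum_{k\ne\ell}\pi(k)\,p_xM_x(k,\ell)\,|Z(\ell,j)-Z(k,j)|\le a_x\pi(j).$$
Induction on $m$ proves the first part of (2).

For the second part, consider the network with conductances $c_{ij}=(\pi(i)P(i,j)+\pi(j)P(j,i))/2$ and effective resistances $R_{ij}$. Let $v(i)$ be the probability that the chain started at $i$ reaches $k$ before $\ell$, counting time zero. Then $v(k)=1$, $v(\ell)=0$, and $(I-P)v$ vanishes at all other states. By the Dirichlet principle,
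$$\pi(k)Q(k,\ell)=\langle v,(I-P)v\rangle_\pi=\sum_{i<j}c_{ij}(v(i)-v(j))^2\ge1/R_{k\ell}.$$
Foster's theorem states that $\sum_{i<j}c_{ij}R_{ij}=S-1$ in any connected network on $S$ vertices. Therefore
$$\sum_xa_x=\sum_{k\ne\ell}\frac{P(k,\ell)}{Q(k,\ell)}\le\sum_{k\ne\ell}\pi(k)P(k,\ell)R_{k\ell}=2(S-1).\qquad∎$$

*Proof of Corollary 1.* Summing (2) over $F$ gives $|f'|\le a_xf$ and $|f''|\le2a_x^2f$. Hence $|(\log f)'|\le a_x$ and $|(\log f)''|\le3a_x^2$. Summing over the complement of $F$ gives the same bounds for $\log(1-f)$. ∎

*Proof of Lemma 4.* Set $\kappa=(4e\sum_{m=1}^L1/m)^{-1}$. Let $U_0,\dots,U_L$ be independent and uniform on $[-1,1]$, and put
$$\xi=\frac{U_0}4+\sum_{m=1}^L\frac{e\kappa}mU_m.$$
Then $|\xi|\le1/2$. With $\operatorname{sinc}z=(\sin z)/z$, its characteristic function is
$$g(j)=\operatorname{sinc}(j/4)\prod_{m=1}^L\operatorname{sinc}(e\kappa j/m).$$
Each factor with $m\le\kappa|j|$ has modulus at most $1/e$. Thus $|g(j)|\le(4/|j|)\,e^{1-\kappa|j|}$ for $1\le|j|\le L$.

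For integers $|j|\le L$, define the even sequences
$$G_j=(-1)^jg(j)\binom{2L}{L+j}\Big/\binom{2L}L,\qquad c_j=\frac{b^2G_j}{j^2-b^2}.$$
Then $c_0=-1$, and $|c_j|e^{\kappa|j|}\le15b^2/|j|^3$ for $j\ne0$. Consider the positive measures
$$\tilde\nu_0=\delta_0+\sum_{j\ne0}(c_j)_-\delta_j,\qquad\tilde\nu_1=\Big(1-\sum_{j\ne0}c_j\Big)\frac{\delta_b+\delta_{-b}}2+\sum_{j\ne0}(c_j)_+\delta_j,$$
where $\delta_t$ is a point mass. They have the same total mass. Let $\nu_0,\nu_1$ be their normalizations.

For $0\le\alpha\le\kappa$ we have $\int e^{\alpha t}\,d\tilde\nu_0\ge1$ and
$$\int|t|e^{\alpha t}\,d\tilde\nu_0\le15b^2\sum_{j\ne0}j^{-2}\le50b^2.$$
This is property 2. Each of $\pm b$ has $\nu_1^\alpha$-probability at least
$$\frac{(1-50b^2)e^{-b}/2}{(1+50b^2)e^b+50b^2}\ge\frac25,$$
which is property 3.

For property 1, let $0\le s\le1/2$. Then $|2\sinh((s+\mathrm i\xi)/2)|\le1$, so the binomial theorem gives
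$$\Big|\sum_jG_j\cosh(sj)\Big|=\binom{2L}L^{-1}\Big|\mathbf E\Big(2\sinh\frac{s+\mathrm i\xi}2\Big)^{2L}\Big|\le2^{-L}\le n^{-2}.$$
We also have the identity
$$\frac{\cosh\alpha j-\cosh\alpha b}{j^2-b^2}=\int_0^\alpha\frac{\sinh(b(\alpha-s))}b\cosh(sj)\,ds,$$
because both sides solve $Y''-b^2Y=\cosh\alpha j$ with $Y(0)=Y'(0)=0$. Hence
$$\Big|\int e^{\alpha t}\,d(\tilde\nu_1-\tilde\nu_0)\Big|=\Big|\sum_{|j|\le L}c_j(\cosh\alpha j-\cosh\alpha b)\Big|\le b\alpha\sinh(b\alpha)\,n^{-2}\le n^{-2}.$$
Dividing by $\int e^{\alpha t}\,d\tilde\nu_0\ge1$ completes the proof. ∎

*Proof of the lower bound in Theorem 3.* Every distribution used below lies in the compact set $\{p:q/3\le p\le2q\}$. By Lemma 1, we may assume that the machine is irreducible and has error at most $1.05\,\delta$ on this set. We treat the three terms in turn.

*The support term.* This is the argument of [3], with weights. Let $\pi$ be the stationary distribution under $q$. Take a vertex $y$ of the polytope
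$$\Big\{y\in[-\tfrac12,\tfrac12]^n:\sum_xq_xy_x\,\pi M_x=0\Big\}.$$
There are at most $S$ equations, so all but at most $S$ coordinates of $y$ equal $\pm1/2$. Summing the equations gives $\sum_xq_xy_x=0$, so $p_x=q_x(1+y_x)$ defines a distribution. It has stationary distribution $\pi$, and so $f(p)=f(q)$. This forces $\varepsilon\ge d(p,q)\ge\frac14\sum_{x>S}q_x$. Thus, with no restriction on $\varepsilon$,
$$S\ge N_{4\varepsilon}.\tag{11}$$

*The confidence term.* Let $I$ be the set of even symbols. The ordering of $q$ gives $\gamma/2\le q(I)\le1/2$. For $y\in[-\frac12,\frac12]^n$ supported on $I$, put $\bar y=\sum_xq_xy_x$ and $p^y_x=q_x(1+y_x)/(1+\bar y)$. Zero is a $q$-weighted median of $y$, so
$$d(p^y,q)=\frac{\sum_xq_x|y_x-\bar y|}{2(1+\bar y)}\ge\frac25\sum_xq_x|y_x|.$$
Some of these distributions must be rejected, so $F$ is a nonempty proper subset and $0<f<1$. Write $\phi(y)$ for the log-odds at $p^y$. Since $\big((1-1.05\delta)/(1.05\delta)\big)^2\ge1/\delta$,
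$$\sum_xq_x|y_x|\ge3\varepsilon\quad\Longrightarrow\quad\phi(0)-\phi(y)\ge\Lambda.\tag{12}$$
Follow the path $y=s\mathbf 1_I$ for $0\le s\le6\varepsilon/\gamma$. By Corollary 1 and (2), $|d\phi/ds|\le4S$. The endpoint satisfies the hypothesis of (12), so
$$S\ge\gamma\Lambda/(24\varepsilon).\tag{13}$$

*The quasinorm term.* Put $N=N_{4\varepsilon}\ge2$ and $U=\sum_{x\in I,\,x\le N}q_x^{2/3}$. The ordering gives $U\ge V_{4\varepsilon}^{2/3}/2$. Define
$$b_x=12\varepsilon q_x^{-1/3}/U,\qquad J=\{x\in I:x\le N,\ b_x\le1/2\}.$$
Suppose first that $\sum_{x\in J}q_x^{2/3}<U/2$. Every other term of $U$ is at most $(24\varepsilon/U)^2$, so $U/2\le N(24\varepsilon/U)^2$. By (11) and (13),
$$V_{4\varepsilon}\sqrt\Lambda/\varepsilon\lesssim\sqrt{N\Lambda}\lesssim S.$$

Otherwise, put $k_x=8Sq_x^{2/3}/U$. Let $y$ maximize
$$\phi(y)+13\sum_{x\in J}k_x^2y_x^2$$
over vectors supported on $J$ with $|y_x|\le b_x$. Let $a_x$ be the sensitivities at $p^y$. Corollary 1 gives $|\partial_x^2\phi|\le6a_x^2/(1+y_x)^2\le24a_x^2$.

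If $|y_x|<b_x$, the second-order condition for a maximum gives $26k_x^2\le24a_x^2$, and hence $k_x\le a_x$. By (2), the values $q_x^{2/3}$ over these coordinates total at most $U/4$. Over the coordinates of $J$ with $|y_x|=b_x$, they therefore total at least $U/4$. It follows that $\sum_xq_x|y_x|\ge3\varepsilon$. Comparing the maximum with the value at zero, and using (12),
$$\Lambda\le\phi(0)-\phi(y)\le13\sum_{x\in J}k_x^2b_x^2\le\frac{13\,(96S\varepsilon)^2}{U^3}.$$
Hence $S\gtrsim U^{3/2}\sqrt\Lambda/\varepsilon\gtrsim V_{4\varepsilon}\sqrt\Lambda/\varepsilon$. Together with (11) and (13), this proves the lower bound. ∎
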